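\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Greedy Maximal Scheduling on General Conflict Graphs Has No Constant Throughput Guarantee under Independent Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study Longest Queue First (LQF) scheduling, also known as greedy maximal scheduling, when the arrivals are Bernoulli and independent across links and time slots. The standard examples in which LQF loses much of the optimal stability region use synchronized arrivals, and in the 6-ring independence is known to remove the loss. We show that it gives no such protection on general conflict graphs. We first consider uniformly random tie-breaking. Over the graphs with independence number $m\geq3$, the infimum of the efficiency ratio is exactly $2/m$, the same as under arbitrary arrivals, and the ratio can be polynomially small in the number of links. We then allow arbitrary tie-breaking. For every $\delta>0$ and $b\geq0$ we give a conflict graph on which every causal greedy scheduler that respects queue length differences larger than $b$ is unstable, with probability 1, within a fraction $\delta$ of the optimal stability region. The graphs in both results are large and dense.
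\end{abstract}

\section{Introduction}

Link scheduling in a wireless network trades throughput against computation. Max-weight scheduling \cite{te} attains the optimal stability region, but solves an NP-hard independent set problem in every time slot. An arbitrary maximal scheduler is cheap, but its guarantee degrades with the number of mutually compatible links that one link can block \cite{ckls}. The usual compromise is Longest Queue First (LQF) scheduling, which scans the links in decreasing order of queue length and activates each nonempty link that conflicts with none of those already chosen.

The worst case of LQF over all arrival processes is well understood. Dimakis and Walrand \cite{dw} proved that LQF is optimal under a local pooling condition on the conflict graph. Joo, Lin and Shroff \cite{jls} showed that the fraction of the optimal region guaranteed by LQF equals the local pooling factor, and this factor can be arbitrarily small \cite{birand}. Li and Negi \cite{ln} gave a closed-form lower bound on the stability region. They illustrated its tightness on the 6-ring, and simulated a similar loss on an incomplete bipartite graph.

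These examples of instability rely on synchronized arrivals, which keep the queues tied and repeatedly raise a poor schedule to the top. Independent arrivals can behave very differently. On the 6-ring, LQF is optimal for independent i.i.d.\ arrivals with nonzero variance, although the local pooling factor is $2/3$ \cite{dw}. Li, Boyaci and Xia \cite{lbx} extended this argument to obtain larger stability regions. The instability reported in \cite{dw} for the 8-ring with independent arrivals was observed numerically and close to full load, and Wildman and Weber \cite{ww} list optimality under random arrivals as unresolved. The transient longest-queue networks of Bramson, D'Auria and Walton \cite{bdw} depend on multi-hop routing. It is therefore natural to hope that, for independent single-hop traffic, LQF achieves a fixed fraction of the optimal region on every graph, at least if ties are broken well. We are not aware of an earlier result that excludes this.

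In this paper we show that no such fraction exists. Throughout, the arrivals are independent and Bernoulli. We first consider LQF with uniformly random tie-breaking. For every $m\geq3$ and $\epsilon>0$ we construct a graph with independence number $m$ on which the efficiency ratio is at most $(2+\epsilon)/m$, while the local pooling factor is at least $2/m$. Thus the local pooling guarantee can be both arbitrarily small and almost exact, without any correlation in the traffic. It also follows that the efficiency ratio can be polynomially small in the number of links, and that it is hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We next consider arbitrary tie-breaking, and even allow the scheduler to treat two queues as tied when they differ by at most a constant $b$. The scheduler may know the arrival rates and the whole past, and may use unlimited computation, but it cannot see future arrivals. For every $\delta>0$ and $b$ we construct one graph on which all such schedulers have efficiency ratio at most $\delta$. This includes LQF with quantized or boundedly delayed queue lengths. The same traffic is stabilized by a fixed cycle of priority vectors, that is, by static priority (SP) scheduling \cite{ln}.

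Our graphs hide a partition into large independent sets among many small maximal ones. Hiding a good coloring from a randomized greedy algorithm is an idea of Ku\v{c}era \cite{kucera}, and we construct the graphs by the deletion method of Erd\H{o}s \cite{erdos}. The new difficulty is that LQF does not scan the links in a random order. Its order depends on all earlier schedules, and it has unlimited time to settle into an efficient pattern. We exclude this by counting packets according to their height in the queue. The graphs are far too large to simulate, and we make no claim about unit disk networks, where constant guarantees hold \cite{jls}.

The paper proceeds as follows. Section \ref{sec_model} fixes the model. Section \ref{sec_graph} describes the graphs and proves three counting lemmas. Sections \ref{sec_random} and \ref{sec_any} treat random and arbitrary tie-breaking, and Section \ref{sec_conclusion} concludes.

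\section{System Model}
\label{sec_model}

We use the single-hop model of \cite{ln}, with independent arrivals.

\subsection{Network Topology and Priority Vector}

The network is a conflict graph $\ml G=(\ml V,\ml E)$ on $n$ links. Two distinct links \emph{conflict} if they are adjacent, and are \emph{compatible} otherwise. The independence number of $\ml G$ is the largest size of an independent set. In slot $t$ a \emph{greedy scheduler} chooses a priority vector, which is an ordering of $\ml V$. It scans the links in that order, and adds a link to the schedule $I(t)$ if the link is nonempty and compatible with all links added so far.

\subsection{Queueing Network}

Let $\bl A(t)$ and $\bl D(t)$ count the arrivals and departures in the first $t$ slots, so that the queue lengths are
\[
\bl Q(t)=\bl Q(0)+\bl A(t)-\bl D(t).
\]
In slot $t$, one packet first leaves each link of $I(t)$. Then each link $i$ receives one packet with probability $a_i$, independently across links and slots. We consider only \emph{causal} schedulers: the priority vector of slot $t$ may depend on $\ml G$, $\bl a$, $\bl Q(0)$, the arrivals in earlier slots, and random bits that are independent of the arrivals.

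A greedy scheduler has \emph{tolerance} $b$, for an integer $b\geq0$, if link $i$ precedes link $j$ whenever $Q_i(t-1)>Q_j(t-1)+b$. Under such a scheduler, every nonempty link $i\notin I(t)$ conflicts with some $j\in I(t)$ such that
\begin{equation}\label{eq_greedy}
Q_j(t-1)\geq Q_i(t-1)-b.
\end{equation}
Tolerance $0$ is LQF with an arbitrary tie-breaking rule. Sorting by $\lfloor Q_i/(b+1)\rfloor$ has tolerance $b$, and sorting by queue lengths that are at most $d$ slots old has tolerance $2d$. LQF with \emph{random tie-breaking} chooses each successive link uniformly among the longest nonempty links that can still be added.

If $N(t)$ is a count accumulated over the first $t$ slots, we call $\limsup_{t\to\infty}N(t)/t$ its \emph{rate}. The \emph{throughput} is the rate of $\sum_iD_i(t)$.

\subsection{Stability Region}

The network is stable if $\bl D(t)/t\to\bl a$ with probability 1 (w.p.1). The optimal stability region $\ml A_{\max}$ is the convex hull of the indicator vectors of the independent sets \cite{te}. The \emph{efficiency ratio} $\gamma$ of a scheduler on $\ml G$ is the supremum of the $x\in[0,1]$ such that the network, started empty, is stable under independent Bernoulli arrivals for every $\bl a\in x\ml A_{\max}$.

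For nonempty $S\subseteq\ml V$, let $\ml M_S$ be the convex hull of the indicator vectors of the maximal independent subsets of $S$. The \emph{local pooling factor} $\sigma^*$ is the infimum of the $\sigma$ for which there are $S$ and $\bl\mu,\bl\nu\in\ml M_S$ with $\sigma\mu_i>\nu_i$ for all $i\in S$. By \cite{jls}, LQF is stable for $\bl a\in x\ml A_{\max}$ whenever $x<\sigma^*$. In particular, $\gamma\geq\sigma^*$ for LQF with random tie-breaking. We need the following variant of a standard bound \cite{birand}.

\begin{lemma}\label{lem_pool}
If the independence number is at most $m$, where $m\geq2$, then $\sigma^*\geq2/m$.
\end{lemma}
\begin{IEEEproof}
Given $S$, put $w_i=1$ if link $i$ conflicts with all other links of $S$, and $w_i=1/2$ otherwise. A maximal independent subset of $S$ is either one link of weight $1$, or between $2$ and $m$ links of weight $1/2$. Hence $\bl w^T\bl\nu\geq1$ and $\bl w^T\bl\mu\leq m/2$. If $\sigma\mu_i>\nu_i$ on $S$, it follows that $\sigma>2/m$.
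\end{IEEEproof}

\emph{Example:} Take two independent sets of $m$ links each, and let every link conflict with all links of the other set except one partner. The cases $m=3$ and $m=4$ are the 6-ring and the bipartite graph of \cite{ln}. Alternating between the two sets serves each link at rate $1/2$, and cycling through the $m$ pairs of partners serves it at rate $1/m$. Thus $\sigma^*=2/m$. Synchronized arrivals can make LQF use the pairs. Independent arrivals have no reason to favor them, since a link has only one partner and $m-1$ compatible links in its own set. In the next section we use many sets, so that the partners form the large majority.

\section{Conflict Graphs with Hidden Schedules}
\label{sec_graph}

\subsection{The Graphs}

Fix integers $m\geq3$, $1\leq s<m$ and $z\geq\max(1000,m^{s+1})$, and put
\[
k=z^{25},\qquad n=mk.
\]
The links are partitioned into $k$ independent sets $C_1,\ldots,C_k$ of size $m$, which we call \emph{classes}. A set $X$ of links \emph{covers} a class $C$ if, for every $B\subseteq C$ with $|B|\leq s$, at least $z$ links of $X\setminus C$ are compatible with all of $B$. Any superset of $X$ then covers $C$ as well.

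\begin{lemma}\label{lem_graph}
There is a conflict graph $\ml G(m,s,z)$, with classes as above, that has the following properties.
\begin{itemize}
\item[P1.] An independent set meets at most two classes. If it meets two, it has at most $s+1$ links.
\item[P2.] Every set of at least $z^{21}$ links covers all but at most $z^{21}$ classes.
\end{itemize}
\end{lemma}

The proof is in the Appendix. By P1 the independence number is $m$. Time sharing among the classes shows that
\begin{equation}\label{eq_box}
[0,1/k]^n\subseteq\ml A_{\max}.
\end{equation}

We call slot $t$ a \emph{pure slot} of class $C$ if $\emptyset\neq I(t)\subseteq C$. A pure slot serves at most $m$ packets, and any other slot serves at most $s+1$. To bound the throughput, it is therefore enough to show that pure slots serving more than $s+1$ packets are rare.

\subsection{Level Sets}
\label{sec_levels}

In this subsection the graph is $\ml G(m,s,z)$, all $a_i\leq1/k$, the initial queues are arbitrary and finite, and the scheduler has tolerance $b\leq m$. The total arrival rate is then at most $m$. All bounds on rates hold w.p.1.

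Divide each slot into $n+1$ steps. The first step performs the departures. The other $n$ steps, called \emph{trials}, decide the arrivals one link at a time. A \emph{moment} is time zero or a point between two steps. For $g\geq0$, the \emph{level set} $S_g$ at a given moment consists of the links with at least $g$ packets, and $S_g(t)$ denotes this set at the start of slot $t$. For $L>0$, let $U_L(t)$ be the largest of the sets $S_g(t)$, $g\geq1$, that has at most $L$ links. It may be empty.

The order of service within a queue does not affect its length, so we let each queue be a stack. A packet then keeps one \emph{height} $g\geq1$ throughout its stay, and we call $S_g$ the level set of that packet. Note that $|S_g|$ is the number of packets of height $g$ in the network.

A packet becomes \emph{$(L,L')$-erratic} once its stay has included both a moment when its level set has at most $L$ links and a moment when it has more than $L'$ links, in either order. A crossing argument shows that few packets do this.

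\begin{lemma}\label{lem_erratic}
If $L'\geq2L>0$, packets become $(L,L')$-erratic at rate at most $4mL/L'$.
\end{lemma}
\begin{IEEEproof}
Fix $g$ and the first $t$ slots, and let $N_g$ be the number of packets of height $g$ that are present at some time in this period. Call a moment low if $|S_g|\leq L$, and high if $|S_g|>L'$. A crossing is an interval with one low end, one high end, and no low or high moment in between.

Distinct crossings share no step. Each contains more than $L'-L\geq L'/2$ arrivals and departures of height $g$, and there are at most $2N_g$ such events. Hence there are at most $4N_g/L'$ crossings. The stay of an erratic packet contains a whole crossing, so the packet is one of the at most $L$ that are present at its low end. Thus at most $4LN_g/L'$ packets of height $g$ have become erratic. Now sum over $g$, and use $\sum_gN_g\leq mt+o(t)$.
\end{IEEEproof}

We next show that the packets served from a small level set are seldom concentrated in one class. For an integer $c\geq1$, define the \emph{surplus} of slot $t$ as
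\[
X_{c,L}(t)=\sum_{j=1}^k\big(|I(t)\cap U_L(t)\cap C_j|-c\big)^+.
\]

\begin{lemma}\label{lem_surplus}
If $0<L\leq ck$, the surplus $X_{c,L}$ accumulates at rate at most $4m\sqrt{L/(ck)}$.
\end{lemma}
\begin{IEEEproof}
Put $L'=2\sqrt{ckL}\geq2L$. Mark the trial of a link if, just before that trial, some $S_g$ with $g\geq1$ and $|S_g|\leq L'$ contains at least $c$ links of its class. We call such a $g$ a witness for the trial.

We claim that a slot has at most $mL'/c$ marked trials. Let $g^*$ be the smallest witness that occurs in the slot, and let $S^*$ be the set $S_{g^*}$ just before the last trial that it witnesses. During the trials of a slot, no queue shrinks and each grows by at most one. Hence $S^*$ contains the earlier versions of $S_{g^*}$, and every version of $S_g$ with $g>g^*$, during these trials. Every class with a marked trial therefore has at least $c$ links in $S^*$. As $|S^*|\leq L'$, the claim follows. By Lemma \ref{lem_lln} in the Appendix, packets arrive in marked trials at rate at most $mL'/(ck)$.

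Now consider the packets that leave $I(t)\cap U_L(t)\cap C_j$ in slot $t$. Discard those that are $(L,L')$-erratic or were present at time zero. The level set of each remaining packet has at most $L$ links just before the packet leaves, and so it has at most $L'$ links throughout the stay. List these packets in order of arrival. When any packet after the first $c$ arrives, the first $c$ are waiting at $c$ different links of $C_j$. The level set of the lowest of them contains all these links. Therefore every packet after the first $c$ arrived in a marked trial.

Each packet leaves only once. Thus the total surplus is at most the number of initial packets, plus the number of erratic packets, plus the number of arrivals in marked trials. By Lemma \ref{lem_erratic}, its rate is at most
\[
\frac{4mL}{L'}+\frac{mL'}{ck}=4m\sqrt{\frac{L}{ck}}.
\]
\end{IEEEproof}

Property P2 allows a few classes to remain uncovered. We call a pure slot $t$ of class $C$ \emph{exceptional} if some $S_g(t)$ with more than $z^{23}$ links does not cover $C$. The last lemma of this section shows that the scheduler cannot make much use of such slots.

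\begin{lemma}\label{lem_except}
Exceptional slots occur at rate at most $14m/z$.
\end{lemma}
\begin{IEEEproof}
Divide time into windows of $z^{22}$ slots. For one window, let $Z$ be the number of arrivals and $R$ the largest number of arrivals to a single class. Let $M$ and $M'$ be the largest queue lengths at its start and at its end.

We first bound the number $N$ of pure slots of any one class $C$ in the window. Such a slot serves all nonempty links of $C$, and so it lowers the longest queue of $C$ by one. At the start of the last such slot, this queue has length at most $M+R-(N-1)$. By (\ref{eq_greedy}), no queue in the network is then longer than it by more than $b$. Afterwards no queue gains more than $R$ packets. Therefore
\begin{equation}\label{eq_N}
N\leq M-M'+2R+b+1.
\end{equation}
This also holds if $N=0$, because $M'\leq M+R$.

Next suppose that $Z\leq z^{23}/4$ and that the window has an exceptional slot. Among all the sets $S_g(t)$ that make a slot of the window exceptional, choose one with the largest $g$. Let $X$ consist of those of its links that have no arrival or departure in the window. There are at most $mz^{22}\leq z^{23}/4$ departures, so $|X|\geq z^{23}/2\geq z^{21}$. The queues in $X$ are constant in the window, so $X$ lies in all the sets just considered. Hence $X$ covers no class that has an exceptional slot in the window. By P2 there are at most $z^{21}$ such classes.

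In every case, then, the number of exceptional slots in the window is at most
\begin{equation}\label{eq_window}
z^{21}(M-M'+2R+b+1)+z^{22}\,{\bf 1}_{\{Z>z^{23}/4\}}.
\end{equation}
Markov's inequality gives $\Pr(Z>z^{23}/4)\leq4m/z$. The number of arrivals to one class is a sum of independent indicators with total mean at most $m/z^3\leq z^{-2}$. A union bound gives $\Pr(R\geq r)\leq z^{25-2r}$ for integers $r\geq1$, and so $\mathbb E R\leq13$.

Sum (\ref{eq_window}) over the windows. The terms $M-M'$ telescope to at most $\max_iQ_i(0)$, and the pairs $(Z,R)$ are i.i.d. The rate is thus at most $(27+b+4m)/z\leq14m/z$.
\end{IEEEproof}

\section{LQF Scheduling with Random Tie-Breaking}
\label{sec_random}

We now show that independent arrivals can come arbitrarily close to the bound of Lemma \ref{lem_pool}.

\begin{theorem}\label{thm_random}
Let $m\geq3$, $0<\epsilon\leq1$ and $z\geq\max(1000,19m^2/\epsilon)$. Consider LQF with random tie-breaking on $\ml G(m,1,z)$, under independent Bernoulli arrivals. For every $\bl a\in[0,1/k]^n$ and every initial state, the throughput is at most $2+\epsilon$ w.p.1. Consequently,
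\[
\frac2m\leq\sigma^*\leq\gamma\leq\frac{2+\epsilon}{m}.
\]
\end{theorem}

The idea is to look at the second link that LQF selects. The schedule is large only if this link belongs to the class of the first one. If its level set is small, this is a coincidence of the kind bounded in Lemma \ref{lem_surplus}. If its level set is large, the link must usually win a tie against many links from other classes.

\begin{IEEEproof}
Consider a slot $t$ with $|I(t)|\geq3$. By P1 it is a pure slot of some class $C$. Let $v$ and $v'$ be the first two links selected, and let $g=Q_{v'}(t-1)\geq1$. Both links are in $S_g(t)$. There are three cases.

1) $|S_g(t)|\leq z^{23}$. Then $X_{1,L}(t)\geq1$ for $L=z^{23}$. By Lemma \ref{lem_surplus}, such slots have rate at most $4m/z$.

2) The slot is exceptional. By Lemma \ref{lem_except}, such slots have rate at most $14m/z$.

3) Otherwise $S_g(t)$ covers $C$. Let $T$ be the set of longest nonempty links among those compatible with $v$. Their queues have length $g$, and covering with $B=\{v\}$ gives $|T|\geq z$. Now in any slot, given the past and the first choice $v$, the second choice is uniform on $T$ whenever $T$ is nonempty. The event that $|T|\geq z$ and the second choice is in the class of $v$ thus has conditional probability at most $m/z$. By Lemma \ref{lem_lln}, such slots have rate at most $m/z$.

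A slot in one of these cases serves at most $m$ packets, and every other slot serves at most $2$. The throughput is therefore at most $2+19m^2/z\leq2+\epsilon$.

If $(2+\epsilon)/m<x\leq1$, the uniform rate vector $(x/k)\bl 1$ lies in $x\ml A_{\max}$ by (\ref{eq_box}). Its total rate is $xm>2+\epsilon$, so the network is unstable. Thus $\gamma\leq(2+\epsilon)/m$. The lower bounds are Lemma \ref{lem_pool} and \cite{jls}.
\end{IEEEproof}

The closed-form region $\ml A_{\text{LQF}}$ of \cite{ln} consists of the rate vectors for which, under some priority vector, each link and its higher priority neighbors have total rate below $1$. It contains every $\bl a$ with $\sum_ia_i<1$. On the graph of Theorem \ref{thm_random}, every stable rate vector in $[0,1/k]^n$ therefore lies in $(2+2\epsilon)\ml A_{\text{LQF}}$, although this box contains feasible vectors of total rate $m$. The theorem has three further consequences.

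\begin{corollary}\label{cor_random}
For LQF with random tie-breaking under independent Bernoulli arrivals:
\begin{enumerate}
\item The infimum of $\gamma$ over the graphs with independence number $m\geq3$ is $2/m$.
\item For infinitely many $n$, some graph with $n$ links has $\gamma=O(n^{-1/51})$.
\item For any fixed $0<\kappa<1/51$, no polynomial time algorithm approximates $\gamma$ within a factor $n^{\kappa}$ on all graphs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows from Lemma \ref{lem_pool} and Theorem \ref{thm_random} as $\epsilon\to0$. For the other two, take $m\geq8$, $\epsilon=1$ and $z=19m^2$, so that $n=O(m^{51})$. Then $\gamma\leq3/m$, which is the second claim.

For the third, let $H$ be a graph on $\{1,\ldots,m\}$ with independence number $\alpha$. The Appendix constructs $\ml G(m,1,z)$ in randomized polynomial time, with success probability at least $0.99$. Add a copy of $H$ inside each class. The new graph has independence number at most $\max(\alpha,2)$, so $\gamma\geq1/\alpha$ by Lemma \ref{lem_pool}.

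If $\alpha\geq3$, send traffic only to the copies of one maximum independent set of $H$. As noted in the Appendix, these links induce a graph $\ml G(\alpha,1,z)$, and Theorem \ref{thm_random} gives $\gamma\leq3/\alpha$. This bound is trivial if $\alpha<3$. An approximation of $\gamma$ within $n^\kappa$ thus approximates $\alpha$ within $O(m^{51\kappa})$. For every fixed $\theta<1$, it is NP-hard to approximate $\alpha$ within $m^\theta$ \cite{zuck}, and the claim follows.
\end{IEEEproof}

\section{LQF Scheduling with Arbitrary Tie-Breaking}
\label{sec_any}

Case 3 of the last proof fails if the scheduler knows the classes and breaks ties in their favor. In this section we take $s$ large, and show that neither this knowledge nor a bounded tolerance gives a constant guarantee.

\begin{theorem}\label{thm_any}
For every $0<\delta<1$ and every integer $b\geq0$ there is a graph $\ml G(m,s,z)$ with the following property. Let the arrivals be independent and Bernoulli with $\bl a\in[\delta/k,1/k]^n$. Then every causal greedy scheduler with tolerance $b$, from every initial state, has throughput at most $\delta m/2$ w.p.1. In particular, the total backlog grows linearly, and every such scheduler has $\gamma\leq\delta$. For $b=0$ one can take $\ln n=O(\delta^{-7})$.
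\end{theorem}

To see why this should hold, take $b=0$. In a pure slot, the links of one class must block all other links in each level set. For a large level set this usually takes more than $s$ links. By Lemma \ref{lem_surplus}, that many are seldom served from a level set which holds only a small fraction of the network. So the scheduler needs the sizes of consecutive level sets to jump over the intermediate range. But then arrivals lift links from the large set to the small one faster than the schedules can remove them. The next lemma makes this last step precise.

\begin{lemma}\label{lem_cliff}
In the setting of Section \ref{sec_levels}, let all $a_i\geq\delta/k$, and let $1/m\leq x\leq\eta\leq1/4$. Call slot $t$ an \emph{$(\eta,x)$-cliff} if, for some $g\geq0$,
\[
|S_g(t)|>\eta n\quad\text{and}\quad|S_{g+1}(t)|\leq x^4n.
\]
Such slots occur at rate at most $36x/(\delta\eta)$.
\end{lemma}
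\begin{IEEEproof}
In each cliff, mark the trials of the links in $S_g(t)\setminus I(t)$. There are at least $\eta n-m\geq\eta n/2$ of them, since $\eta k\geq2$. Their arrival probabilities sum to at least $\delta\eta m/2$. By Lemma \ref{lem_lln}, it suffices to show that packets arrive in marked trials at rate at most $18xm$.

Let $Y$ be the number of arrivals in one slot, so that $\mathbb EY^2\leq2m^2$. The packets that arrive in slots with $Y>x^4n$ have rate at most
\[
\frac{\mathbb EY^2}{x^4n}\leq\frac{2m^5}{k}\leq1\leq xm.
\]
Consider any other packet that arrives in a marked trial. Its height is at least $g+1$, so its level set has at most $2x^4n$ links just after it arrives. Put $L=x^3n$. At the end of slot $t$, the packets of this kind that have arrived so far fall into three groups.

1) Those that have become $(2x^4n,L)$-erratic. By Lemma \ref{lem_erratic}, they have rate at most $8xm$.

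2) Those that have left without becoming erratic. Each of them left from the set $U_L$ of its departure slot. Put $c=\lceil xm\rceil\leq2xm$. By P1 a schedule meets at most two classes, so at most $2c+X_{c,L}$ packets leave $U_L$ in a slot. Since $L/(ck)\leq x^2$, Lemma \ref{lem_surplus} bounds the rate of this group by $4xm+4xm=8xm$.

3) Those that are still waiting and have not become erratic. They are held by the at most $L$ links of $U_L(t+1)$. Every link has received at most $t/k+o(t)$ packets, so this group has at most $x^3mt+o(t)$ members.

The four rates sum to at most $18xm$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_any}]
Decreasing $\delta$ by at most a factor of two, we may assume that $1/\delta$ is an integer. Put $\eta_0=2^{-24}\delta^5$, and for $0\leq i\leq b$ define
\[
x_i=\frac{\delta^2\eta_i}{288(b+1)},\qquad\eta_{i+1}=x_i^4.
\]
Let $m$ be the least multiple of $16/\delta$ with $m\geq1/x_b$, and put
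\[
s=\delta m/8,\qquad z=m^{s+1}.
\]
Then $s$ is even and $m\geq288(b+1)/\delta^2$, and the hypotheses of the preceding lemmas hold. If $b=0$, then $m=O(\delta^{-7})$ and $\ln n=O(s\ln m)=O(\delta^{-7})$.

We divide the pure slots into three kinds.

1) Slots that are an $(\eta_i,x_i)$-cliff for some $0\leq i\leq b$. By Lemma \ref{lem_cliff}, their rate is at most
\[
\sum_{i=0}^b\frac{36x_i}{\delta\eta_i}=\frac\delta8.
\]

2) Exceptional slots. By Lemma \ref{lem_except}, their rate is at most $14m/z\leq14/m\leq\delta/16$.

3) All other pure slots. Let $t$ be such a slot, of class $C$. Put $L=\eta_0n$, and let $h\geq0$ be the largest integer with $|S_h(t)|>L$. Thus $U_L(t)=S_{h+1}(t)$. Since the slot is none of the cliffs above, induction gives $|S_{h+i}(t)|>\eta_in$ for $0\leq i\leq b+1$. In particular,
\[
|S_{h+b+1}(t)|>x_b^4n\geq k/m^3\geq z^{23}.
\]
The slot is not exceptional, so $S_{h+b+1}(t)$ covers $C$.

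Let $B=I(t)\cap S_{h+1}(t)$, and suppose that $|B|\leq s$. Then some link $w\in S_{h+b+1}(t)\setminus C$ is compatible with all of $B$. This link is nonempty and is not scheduled. By (\ref{eq_greedy}) it conflicts with a scheduled link whose queue length is at least $h+1$, that is, with a link of $B$. This is a contradiction. Hence $|B|>s$, and
\[
X_{c,L}(t)>c\quad\text{for }c=s/2=\delta m/16.
\]
Here $L/(ck)=2^{-20}\delta^4$, so by Lemma \ref{lem_surplus} the surplus has rate at most $2^{-8}\delta^2m$. Dividing by $c$, we see that slots of the third kind have rate at most $\delta/16$.

Altogether, pure slots have rate at most $\delta/4$. By P1 the throughput is at most
\[
(s+1)+\frac{\delta m}{4}\leq\frac{\delta m}{2}.
\]
The total arrival rate is at least $\delta m$, so
\[
\liminf_{t\to\infty}\frac1t\sum_iQ_i(t)\geq\frac{\delta m}{2}\quad\text{w.p.1}.
\]
Finally, $(\delta/k)\bl 1\in\delta\ml A_{\max}$ by (\ref{eq_box}), and therefore $\gamma\leq\delta$.
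\end{IEEEproof}

For comparison, consider the SP scheduler that cycles through $k$ priority vectors, the $j$-th of which ranks $C_j$ first. It offers every link one slot in $k$, and so it is stable whenever all $a_i<1/k$. On these graphs the loss is caused by following the queue lengths, since a greedy scheduler that ignores them carries the traffic.

Theorem \ref{thm_any} carries over to the two-hop interference model used for 802.11 networks, in which two links conflict if they share a node or are joined by a third link.

\begin{corollary}
For every $\delta>0$ and integer $b\geq0$ there is a network with two-hop interference, not required to be geometric, on which every causal greedy scheduler with tolerance $b$ has $\gamma\leq\delta$.
\end{corollary}
\begin{IEEEproof}
We may assume $\delta<1$. Let $\ml G$ be the graph of Theorem \ref{thm_any}. For each $i\in\ml V$ create two nodes $i,i'$ and a link between them. For each $(i,j)\in\ml E$ add a link between the nodes $i$ and $j$. The links $ii'$ and $jj'$ then conflict exactly when $(i,j)\in\ml E$. Give the added links no traffic, and apply the theorem.
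\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

In this paper we showed that independent Bernoulli arrivals give LQF scheduling no constant throughput guarantee on general conflict graphs. With random tie-breaking, the infimum of the efficiency ratio for independence number $m\geq3$ is exactly the local pooling value $2/m$. For every fixed tolerance, the ratio can be made arbitrarily small for all causal greedy schedulers at once. We have not determined the dependence on the number of links. For random tie-breaking our examples reach $O(n^{-1/51})$, and for the best tie-breaking rule they reach only $O((\ln n)^{-1/7})$, whereas Lemma \ref{lem_pool} guarantees $2/n$.

\appendix

\subsection{Existence of the Graphs}

\begin{IEEEproof}[Proof of Lemma \ref{lem_graph}]
Write $[m]=\{1,\ldots,m\}$. A \emph{type} is a pair $(B,w)$ with $B\subseteq[m]$, $|B|=s$ and $w\in[m]$. The number of types is $q=m\binom ms\leq z$.

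Start with $2k$ indices. Independently for each unordered pair of indices, insert an arc with probability $z^{-17}$, and give it a uniformly random direction and type. Put $u=z^{19}$, and consider the following property.

\smallskip
$(*)$ For every type and all disjoint sets $W',W$ of $u$ indices each, some arc of that type goes from $W'$ to $W$.
\smallskip

A given ordered pair carries an arc of a given type with probability at least $z^{-18}/2$. Hence $(*)$ fails with probability at most
\[
q(2k)^{2u}e^{-uz/2}\leq ze^{-u},
\]
because $2\ln(2z^{25})\leq z/2-1$ for $z\geq1000$. Ignoring directions, the expected number of triangles is at most $(2k)^3z^{-51}/6=4z^{24}/3$. So there are more than $k$ triangles with probability at most $4/(3z)$. With probability at least $0.99$, neither failure occurs. In that case delete $k$ indices, including one from each triangle. The remaining $k$ indices span no triangle and satisfy $(*)$.

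For each remaining index $j$, let $C_j=\{j\}\times[m]$ be an independent set. For each arc $j\to j'$ of type $(B,w)$, let the link $(j',w)$ be compatible with the links in $\{j\}\times B$. All other pairs of links from different classes conflict.

The classes met by an independent set are pairwise joined by arcs, so there are at most two of them. If there are two, joined by an arc $j\to j'$ of type $(B,w)$, the set lies in $(\{j\}\times B)\cup\{(j',w)\}$. This proves P1.

Let $|X|\geq z^{21}$. Since $m\leq z$, there is a $w\in[m]$ such that $(j',w)\in X$ for at least $z^{20}$ indices $j'$. From these indices form $z$ disjoint groups of size $u$. Fix a group $W$ and an $s$-subset $B$ of $[m]$. By $(*)$, fewer than $u$ indices outside $W$ have no arc of type $(B,w)$ into $W$. Thus fewer than $2u$ indices in all lack such an arc. Over all groups and all $B$, the number of indices that lack some arc is at most
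\[
2uz\binom ms\leq uzq\leq z^{21}.
\]
For any other index $j$ and any $B$, each group supplies a different link of $X\setminus C_j$ that is compatible with $\{j\}\times B$. Smaller subsets of $C_j$ lie in $s$-subsets, so $X$ covers $C_j$. This proves P2.
\end{IEEEproof}

The construction takes time polynomial in $n$. Suppose that $s=1$, and that we keep only the links whose second coordinate lies in a set $J\subseteq[m]$ with $|J|\geq3$. The induced graph is obtained by the same rule from the arcs whose types lie within $J$. These arcs span no triangle and satisfy $(*)$ for those types. The induced graph is therefore a $\ml G(|J|,1,z)$, as used in Corollary \ref{cor_random}.

\subsection{A Law of Large Numbers}

We use the following standard consequence of Azuma's inequality and the Borel--Cantelli lemma.

\begin{lemma}\label{lem_lln}
Let $\xi_1,\xi_2,\ldots$ be indicator variables adapted to a filtration $(\ml F_l)$. Then w.p.1,
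\[
\sum_{l=1}^N\xi_l=\sum_{l=1}^N\mathbb E[\xi_l\mid\ml F_{l-1}]+o(N).
\]
\end{lemma}

In particular, suppose that each trial is marked or not according to the history before it. For a causal scheduler, the outcome of a trial is independent of that history. The number of arrivals in marked trials during the first $t$ slots therefore equals the sum of the corresponding probabilities $a_i$, up to $o(t)$.

\end{document}
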